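# Standard bi-quadratic optimization problems: degree and dimension of unconstrained polynomial reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how small an unconstrained polynomial reformulation of the Standard Bi-Quadratic Optimization Problem (StBQP) over $\Delta_n\times\Delta_m$, $2\le n\le m$, can be. We construct coercive penalty polynomials of degree four in $nm+2n+2m+1$ variables and of degree six in $2n+2m+1$ variables. Both depend affinely on the data. If the penalty parameter is below an explicit threshold, their global minimizers, local minimizers and second-order stationary points, taken over the whole space, correspond to those of the StBQP. We then prove lower bounds for all coercive polynomial reformulations which depend affinely on the data and preserve the sign of the optimal value. They need degree at least four and at least $n+m-2$ variables, and at least $(n-2)^2/25$ variables if the degree is below six. Within this class and for $m=O(n)$, the least number of variables is therefore $\Theta(n^2)$ in degree four and $\Theta(n)$ once degree six is allowed.

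**Keywords** Polynomial optimization · Standard simplex · Exact penalty function · Optimality conditions · Lower bounds

## 1 Introduction

The subject of this paper is the problem

$$\min\Big\{p(x,y):=\sum_{i,k=1}^n\sum_{j,l=1}^m a_{ijkl}x_iy_jx_ky_l:\ (x,y)\in\Delta_n\times\Delta_m\Big\},\tag{1.1}$$

where $\Delta_n$ is the standard simplex in $\mathbb R^n$, $2\le n\le m$, and the tensor $\mathcal A=[a_{ijkl}]$ satisfies $a_{ijkl}=a_{kjil}=a_{ilkj}$. Bomze, Ling, Qi and Zhang [4] introduced it under the name StBQP, with an application to portfolio selection.

Extending work on standard quadratic problems [3,5], they substitute $x_i=z_i^2$, $y_j=w_j^2$, which turns $p$ into a form $g(z,w)$ of degree eight, and they minimize

$$g(z,w)\big(5-2\|z\|^2-2\|w\|^2\big)+\frac1\varepsilon\big(\|z\|^4-1\big)^2+\frac1\varepsilon\big(\|w\|^4-1\big)^2 .\tag{1.2}$$

This polynomial has $n+m$ variables and, because of the factor multiplying $g$, total degree ten. Their main result [4, Theorems 6.2–6.5] is that (1.2) is an exact penalty function when $\mathcal A$ has negative entries and $\varepsilon$ is small. The statements on stationary points are confined to a sub-level set. Some such restriction is needed, since the origin is an infeasible second-order stationary point of (1.2).

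The squaring substitution has since been analysed for general objectives and constraints [6,10,11,14]. Xiao, Liu and Toh [15] obtain smooth exact penalties on manifolds by composing the objective with a nonlinear map. They also discuss a penalty for the Stiefel manifold whose infeasible stationary points are strict saddles. Neither technique lowers the degree. Adding variables for products is a classical way to reach degree four, see e.g. [1], but merely adding the squared defining equations to an objective usually moves its minimizers. Recently, Kroer, Mehta and Nan [9] reduced box-constrained quadratic programs to quartic polynomials, from whose approximate stationary points KKT points are recovered by post-processing. We know of no earlier exact quartic penalty for (1.1), and of no superlinear lower bound on the number of variables of such a penalty.

We improve the result of [4] in three respects.

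1. The degree drops from ten to four. It drops to six with only $n+m+1$ additional variables.
2. The second-order points correspond in both directions and on the whole space. No sign condition on $\mathcal A$ is needed.
3. Among coercive reformulations which depend affinely on $\mathcal A$, degree four is optimal, and the sextic has the optimal number of variables up to a constant factor. So does the quartic if $m=O(n)$. In particular, lowering the degree from six to four then forces a jump from linearly to quadratically many variables.

The construction combines product variables and a squared slack variable with Fletcher's idea of multiplier functions [7]. The factor $5-2\|z\|^2-2\|w\|^2$ is taken from (1.2). The lower bound compares Taylor expansions at a regular point of a lift of the simplex. This general strategy is familiar from the theory of semidefinite lifts [8,13], although the obstruction used here is different.

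Section 2 recalls the optimality conditions. Section 3 defines the penalty functions and proves their exactness. Section 4 establishes the lower bounds in a general setting, and Sect. 5 applies them to the StBQP.

As for notation, $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $\circ$ is the entrywise product. The space $\mathcal S^n$ of symmetric matrices carries the Frobenius inner product. A function is *coercive* if its sub-level sets are bounded. A *second-order stationary point* has zero gradient and positive-semidefinite Hessian.

## 2 Optimality conditions for the StBQP and its bi-quartic formulation

A feasible point of (1.1) is a *KKT point* if every first partial derivative of $p$ at it is at least $2p(x,y)$, with equality for the positive coordinates. It is a *second-order KKT point* if, in addition, $\nabla^2p(x,y)$ is positive-semidefinite on the directions parallel to the smallest face of $\Delta_n\times\Delta_m$ containing it.

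The bi-quartic formulation of (1.1) is

$$\min\{g(z,w):=p(z\circ z,w\circ w):\ \|z\|=\|w\|=1\}.\tag{2.3}$$

Its KKT points are the critical points of $g$ on the product of the two spheres. Such a point is a second-order KKT point if $g$ has a non-negative second derivative there along every smooth feasible curve. Equivalently, the Hessian of the Lagrangian is positive-semidefinite on the tangent space.

**Theorem 2.1** ([4, Theorem 5.3]). *A feasible point $(z,w)$ is a second-order KKT point of (2.3) if and only if $(z\circ z,w\circ w)$ is a second-order KKT point of (1.1).*

In [4] this is stated for $z,w\ge0$. The general case follows because (2.3) is invariant under sign changes of the coordinates.

## 3 Penalty functions of degree four and six

### 3.1 The penalty functions

Write $p$ as a function of $v\in\mathbb R^{n+m}$ in the form

$$p(v)=B(v,v)^\top A\,B(v,v),\qquad \|B(v,e)\|\le\tfrac12\|v\|\|e\|\quad\text{for all }v,e,\tag{3.4}$$

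where $B$ is a symmetric bilinear map into $\mathbb R^r$ and $A\in\mathcal S^r$. With $v=(x,y)$, we use two such factorizations.

**(F1)** Take $r=nm$, $B(v,v)=x\otimes y$ and $A_{(i,j),(k,l)}=a_{ijkl}$. Then $\|A\|\le\|\mathcal A\|_F$.

**(F2)** For $\mathcal A\neq0$, take $r=n(n+1)$, identify $\mathbb R^r$ with $\mathcal S^n\times\mathcal S^n$, and put

$$B(v,v)=\frac12\Big(xx^\top,\ \|\mathcal A\|_F^{-1}\Big[\sum_{j,l}a_{ijkl}y_jy_l\Big]_{i,k}\Big),\qquad A(U_1,U_2)=2\|\mathcal A\|_F\,(U_2,U_1).$$

Then $\|A\|=2\|\mathcal A\|_F$.

In both cases the bound in (3.4) follows from polarization and the Cauchy–Schwarz inequality.

Let $k\in\{2,3\}$ be half the desired degree. For $k=2$ the variables are

$$u=(z,w,v,s,\sigma)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^{n+m}\times\mathbb R^r\times\mathbb R ,$$

and we set

$$\alpha=\|z\|^2,\qquad\beta=\|w\|^2,\qquad\kappa=\sigma^2+\frac{\|v\|^2+\|s\|^2}{16},$$

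$$b=(z\circ z,w\circ w)-v,\qquad c=B(v,v)-s .$$

For $k=3$ the variable $s$ is dropped, and both $s$ and $c$ are read as zero. Define a scalar $\gamma$ and vectors $\lambda,\mu$ by

$$\begin{array}{llll}
k=2:&\gamma=s^\top As,&\lambda^\top e=4s^\top AB(v,e)\ \text{ for all }e,&\mu=2As,\\
k=3:&\gamma=p(v),&\lambda=\nabla p(v),&\mu=0 .
\end{array}$$

With $h(t)=t^k-kt+k-1$, the penalty function is

$$P_{2k}=L+\frac1\varepsilon R,\qquad
\begin{aligned}
L&=\gamma\,(5-2\alpha-2\beta)+\lambda^\top b+\mu^\top c,\\
R&=h(\alpha)+h(\beta)+h(\kappa)+\|b\|^2+\|c\|^2 .
\end{aligned}\tag{3.5}$$

Thus $P_4$ has degree four and $r+2n+2m+1$ variables, while $P_6$ has degree six and $2n+2m+1$ variables. For fixed $\varepsilon$, the polynomial $P_6$ depends affinely on $\mathcal A$, and so does $P_4$ with (F1).

For $t\ge0$ we have $h(t)\ge(t-1)^2$, and $h(1)=0$. Hence the zero set $\mathcal M$ of $R$ is given by

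$$\|z\|=\|w\|=1,\qquad b=0,\qquad c=0,\qquad\sigma=\pm\sqrt{1-(\|v\|^2+\|s\|^2)/16}.$$

Here $\|v\|^2+\|s\|^2\le3$, so $\mathcal M$ consists of two disjoint smooth graphs over the feasible set of (2.3). For $z\ne0$ and $w\ne0$ let

$$\pi(u)=(z\circ z/\alpha,\ w\circ w/\beta).$$

Then $\pi$ maps $\mathcal M$ onto $\Delta_n\times\Delta_m$, one-to-one up to the signs of $z_i,w_j,\sigma$. On $\mathcal M$ we have $P_{2k}(u)=g(z,w)=p(\pi(u))$.

For the rest of this section, $P$ is either of $P_4,P_6$, and we assume

$$\varepsilon>0,\qquad\varepsilon\|A\|\le\delta:=10^{-4}.\tag{3.6}$$

The constant has not been optimized. In the proofs we replace $P$, $p$, $A$ by $\varepsilon P$, $\varepsilon p$, $\varepsilon A$, so that $\varepsilon=1$ and $\|A\|\le\delta$.

By (3.4), we then have $|p(v)|\le\delta\|v\|^4/4$, $\|\nabla p(v)\|\le\delta\|v\|^3$ and $\|\nabla^2p(v)\|\le3\delta\|v\|^2$. Since $\|v\|^2+\|s\|^2\le16\kappa$, for both values of $k$,

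$$|\gamma|\le64\delta\,\bar\kappa^{k-1},\qquad\|\lambda\|,\|\mu\|\le64\delta\,\bar\kappa^{k/2},\qquad\bar\kappa:=\max\{1,\kappa\}.\tag{3.7}$$

We also use the inequalities

$$\|v\|\le\sqrt{\alpha^2+\beta^2}+\|b\|,\qquad\|s\|\le\tfrac12\|v\|^2+\|c\|,\tag{3.8}$$

and the abbreviation $W=\max\{1,\alpha^k,\beta^k,\kappa^k,\|b\|^2,\|c\|^2\}$.

**Lemma 3.1** *Under (3.6), $P$ is coercive. If $P(u)\le\max_{\Delta_n\times\Delta_m}p$, then $z\ne0$, $w\ne0$ and $\sigma\ne0$.*

*Proof* Since $t^k\le2h(t)+2$ for $t\ge0$, we have $W\le2R+2$. By (3.7) and $|5-2\alpha-2\beta|\le5W^{1/k}$,

$$|L|\le64\delta\cdot7W\le0.09\,(R+1).$$

So $P\ge0.91R-0.09$. The function $R$ is coercive because $\alpha+\beta+\kappa\ge\|u\|^2/16$, and hence so is $P$.

On $\Delta_n\times\Delta_m$ we have $p\le\delta$. If $P(u)\le\delta$, then $R<1/9$, so $\alpha,\beta,\kappa>2/3$. By (3.8),

$$\|v\|\le\sqrt2+\|(\alpha-1,\beta-1)\|+\|b\|\le\sqrt2\,(1+\sqrt R)\le\tfrac43\sqrt2,$$

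and $\|s\|\le19/9$. Therefore $\|v\|^2+\|s\|^2<9$ and $\sigma^2>2/3-9/16>0$. □

### 3.2 Exactness properties

All exactness properties follow from the next lemma. It uses only derivatives which leave the directions of $z$ and $w$ unchanged.

**Lemma 3.2** *Assume (3.6). Let $\hat z,\hat w$ be unit vectors and $E=\{u:z\in\mathbb R\hat z,\ w\in\mathbb R\hat w\}$. If $u\in E\setminus\mathcal M$ is a stationary point of $P|_E$, then one of the following holds:*

*(a) $\sigma=0$ and $\partial^2P(u)/\partial\sigma^2<0$;*

*(b) $z=0$ and $\hat z^\top\nabla^2_{zz}P(u)\hat z<0$;*

*(c) $w=0$ and $\hat w^\top\nabla^2_{ww}P(u)\hat w<0$.*

*Proof* We have $0=\partial P/\partial\sigma=2\sigma h'(\kappa)$. If $\kappa<1$, then $\sigma=0$ and $\partial^2P/\partial\sigma^2=2h'(\kappa)<0$, which is (a). So let $\kappa\ge1$.

*Step 1: $\kappa=1$.* Suppose $\kappa>1$. Then $\sigma=0$ and $\|v\|^2+\|s\|^2>16$. We claim that

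$$S:=\alpha^k+\beta^k+2\|b\|^2+4\|c\|^2\ge4 .$$

Assume $S<4$. For $k=2$, (3.8) gives

$$\|v\|^2\le\tfrac32\big(\alpha^2+\beta^2+2\|b\|^2\big)\le6-6\|c\|^2,\qquad\|s\|\le3-3\|c\|^2+\|c\|\le\tfrac{37}{12}.$$

For $k=3$ we get $\alpha,\beta<1.6$ and $\|b\|<\sqrt2$, so $\|v\|<2.6\sqrt2$. In both cases $\|v\|^2+\|s\|^2<16$, which proves the claim.

Differentiate along the curve $(\sqrt\theta z,\sqrt\theta w,\theta v,\theta^2s,0)$ in $E$ at $\theta=1$, and mark derivatives by a dot. The quantities $\gamma$, $\lambda^\top b$ and $\mu^\top c$ scale like $\theta^4$. By (3.7),

$$|\dot L|=\big|10\gamma(2-\alpha-\beta)+4\lambda^\top b+4\mu^\top c\big|\le64\delta\cdot28\,W<W/5 .$$

On the other hand, $\dot\kappa\ge\kappa$ and $\kappa h'(\kappa)\ge\kappa^k-1>0$, and $th'(t)\ge t^k-3/2$ for all $t\ge0$. Hence

$$\dot R=\alpha h'(\alpha)+\beta h'(\beta)+\dot\kappa h'(\kappa)+2\|b\|^2+4\|c\|^2\ge S+\kappa^k-4 .$$

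As $S+\kappa^k\ge\max\{5,W\}$, we obtain $\dot R\ge W/5$. Thus $\dot P>0$, a contradiction.

From now on $\kappa=1$. Consequently $h'(\kappa)=0$, $\|v\|,\|s\|\le4$ and $|\gamma|,\|\lambda\|\le64\delta$. Put $\tau=\max\{|\alpha-1|,|\beta-1|\}$.

*Step 2: $\|b\|,\|c\|\le\tau/50$.* For $k=2$, the equations $\nabla_sP=0$ and $b^\top\nabla_vP=0$ read

$$c=A\big(c+2B(v,b)+(4-2\alpha-2\beta)s\big),\qquad\|b\|^2=2s^\top AB(b,b)+2c^\top B(v,b).$$

The second gives $\|b\|^2\le4\delta\|b\|^2+4\|c\|\|b\|$, so $\|b\|\le5\|c\|$. The first then gives $\|c\|\le\delta(21\|c\|+16\tau)$. Hence $\|c\|\le17\delta\tau$ and $\|b\|\le85\delta\tau$.

For $k=3$, the equation $\nabla_vP=0$ reads

$$2b=\nabla^2p(v)b+(4-2\alpha-2\beta)\nabla p(v).$$

So $2\|b\|\le48\delta\|b\|+256\delta\tau$, and $\|b\|\le129\delta\tau$.

*Step 3: the radial directions.* Let $\hat x=(\hat z\circ\hat z,0)\in\mathbb R^{n+m}$, so that $\|\hat x\|\le1$. On $E$, the function $P$ depends on $z$ only through $\alpha$, with partial derivative

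$$P_\alpha=h'(\alpha)+2b^\top\hat x+\lambda^\top\hat x-2\gamma,\qquad|P_\alpha-h'(\alpha)|\le\frac\tau{25}+\frac1{50}.\tag{3.9}$$

If $\alpha>0$, stationarity means $P_\alpha=0$. Since $|h'(\alpha)|\ge2|\alpha-1|$, it follows that $|\alpha-1|\le\tau/50+1/100$. If $\alpha=0$, then $|\alpha-1|=1$. The same applies to $\beta$, so $\tau\le1$ in every case.

If $\alpha=0$, then $\hat z^\top\nabla^2_{zz}P\,\hat z=2P_\alpha<0$ by (3.9) and $h'(0)=-k$. This is (b). Likewise $\beta=0$ gives (c).

It remains to exclude $\alpha,\beta>0$. In this case $\tau<1/2$, and by symmetry we may assume $|\alpha-1|=\tau$. Let $v'$ and $b'$ arise from $v$ and $b$ by setting the last $m$ coordinates to zero. Then $\alpha\hat x=v'+b'$, and

$$0=\alpha P_\alpha=\alpha\big(h'(\alpha)+2b^\top\hat x\big)+\lambda^\top b'+(\lambda^\top v'-2\gamma)-2\gamma(\alpha-1).\tag{3.10}$$

Euler's identity gives $\nabla p(v)^\top v'=2p(v)$. For $k=3$ this says $\lambda^\top v'-2\gamma=0$. For $k=2$, inserting $s=B(v,v)-c$, it yields

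$$|\lambda^\top v'-2\gamma|=\big|2c^\top A\big(B(v,v)+s\big)-4c^\top AB(v,v')\big|\le56\delta\|c\| .$$

Now (3.10) and Step 2 imply

$$\frac12\Big(2\tau-\frac\tau{25}\Big)\le\Big(\frac{64}{50}+\frac{56}{50}+128\Big)\delta\tau .$$

Therefore $\tau=0$, and then $b=0$ and $c=0$. This means $u\in\mathcal M$, contrary to the assumption. □

**Theorem 3.1** (Global and local minimizers). *Assume (3.6). Whenever $z\ne0$ and $w\ne0$,*

$$P(u)\ge p(\pi(u)),\quad\text{with equality exactly for }u\in\mathcal M.\tag{3.11}$$

*A point $u$ is a global (local) minimizer of $P$ if and only if $u\in\mathcal M$ and $\pi(u)$ is a global (local) solution to (1.1). In particular, the optimal values agree.*

*Proof* Take $\hat z=z/\|z\|$ and $\hat w=w/\|w\|$. By Lemma 3.1, $P|_E$ attains its minimum. By Lemma 3.2, it does so only on $\mathcal M\cap E$, where $P$ has the constant value $p(\pi(u))$. This proves (3.11).

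Every point lies in some subspace $E$, so Lemma 3.2 shows that all local minimizers of $P$ belong to $\mathcal M$. The global statement follows, because $P(u)=p(\pi(u))$ on $\mathcal M$ and $\pi(\mathcal M)=\Delta_n\times\Delta_m$.

Taking square roots with fixed signs gives a continuous right inverse of $\pi|_{\mathcal M}$ through any prescribed point of $\mathcal M$. Hence $\pi$ maps local minimizers of $P$ to local solutions. The converse follows from (3.11) and the continuity of $\pi$. □

**Theorem 3.2** (First- and second-order exactness). *Assume (3.6).*

*(a) A point $u\in\mathcal M$ is stationary for $P$ if and only if $(z,w)$ is a KKT point of (2.3).*

*(b) At every stationary point $u\notin\mathcal M$, the Hessian of $P$ has a negative diagonal entry, and $P(u)>\max_{\Delta_n\times\Delta_m}p$.*

*(c) A point $u$ is second-order stationary for $P$ if and only if $u\in\mathcal M$ and $\pi(u)$ is a second-order KKT point of (1.1).*

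*Proof* For (b), apply Lemma 3.2, choosing $\hat z$ to be a coordinate vector if $z=0$, and similarly for $\hat w$. Then use Lemma 3.1.

Let $u\in\mathcal M$. Near $u$, the set $\mathcal M$ is a smooth graph over the feasible set of (2.3), and $P=g$ on it. So if $u$ is (second-order) stationary, then $(z,w)$ is a (second-order) KKT point of (2.3).

Conversely, put $G(u)=g(z/\|z\|,w/\|w\|)$. By (3.11), $P-G$ is non-negative near $\mathcal M$ and vanishes on $\mathcal M$. Thus $\nabla P(u)=\nabla G(u)$ and $\nabla^2P(u)\succeq\nabla^2G(u)$. Along a line through $u$, the function $G$ locally equals $g$ along a smooth feasible curve. Hence $\nabla G(u)=0$ at a KKT point of (2.3), and $\nabla^2G(u)\succeq0$ at a second-order KKT point. This proves (a), and together with (b) and Theorem 2.1 it proves (c). □

## 4 Lower bounds for polynomial reformulations

From here on, $P$, $R$ and $L$ no longer refer to the particular functions (3.5).

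### 4.1 General affine reformulations

Let $X\subset\mathbb R^d$, $d\ge1$, be compact with non-empty interior. Let $\mathcal Q$ be a finite-dimensional space of polynomials in $t\in\mathbb R^d$ which contains all polynomials of degree at most two.

**Definition 4.1** An *affine reformulation* of $(X,\mathcal Q)$ in $N$ variables is a family of polynomials $P_q=R+L_q$ on $\mathbb R^N$, with $L_q$ linear in $q\in\mathcal Q$, such that for all $q$ in some open ball $\mathcal N$ around $0$:

(i) $P_q$ is coercive;

(ii) $\min_{\mathbb R^N}P_q$ and $\min_Xq$ have the same sign (positive, zero or negative).

Its *degree* is the largest degree of a polynomial $P_q$.

Condition (ii) is much weaker than exactness. It does not ask for equal optimal values, or for any relation between the minimizers. Nevertheless, it forces a lift of $X$ which is independent of the objective. We write $\ell_0$ for $L_q$ with $q=1$, and $\ell_i$ for $L_q$ with $q=t_i$.

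**Lemma 4.1** *For an affine reformulation, $R\ge0$, the set $K=\{R=0\}$ is compact, and $\ell_0>0$ on $K$. For each $t\in X$ there is $u\in K$ such that, for all $q\in\mathcal Q$,*

$$L_q(u)=q(t)\,\ell_0(u),\tag{4.12}$$

$$\nabla L_q(u)=q(t)\nabla\ell_0(u)+\sum_{i=1}^d\partial_iq(t)\big(\nabla\ell_i(u)-t_i\nabla\ell_0(u)\big).\tag{4.13}$$

*Proof* The first assertions follow by applying Definition 4.1 to $q=0$ and to a small positive constant.

Fix $t\in X$ and let $q_0=\eta\|\cdot-t\|^2$, with $\eta>0$ so small that $2q_0\in\mathcal N$. By (ii), $P_{q_0}$ has a zero $u$. Since $P_{q_0}$ is the mean of the non-negative polynomials $R$ and $P_{2q_0}$, we have $u\in K$.

Suppose that $q(t)=0$ and $\nabla q(t)=0$. For small $\theta>0$, both $q_0\pm\theta q$ lie in $\mathcal N$ and are non-negative on $X$. So the polynomials $P_{q_0}\pm\theta L_q$ are non-negative, and their mean vanishes at $u$. Both must then vanish at $u$, together with their gradients. Hence $L_q(u)=0$ and $\nabla L_q(u)=0$.

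Next let $q$ be affine with $q(t)=0$. Then $q_0+\theta q+\theta^2\|\nabla q\|^2/(4\eta)\ge0$. By (ii), $\theta L_q(u)+O(\theta^2)\ge0$ for small $\theta$ of either sign, so $L_q(u)=0$.

Splitting a general $q$ into its first-order Taylor polynomial at $t$ and the remainder gives (4.12) and (4.13). □

By (4.12), the point $t$ is recovered from $u$ by the rational map

$$\varphi=(\ell_1/\ell_0,\dots,\ell_d/\ell_0).$$

**Corollary 4.1** *Every affine reformulation has $N\ge d$ and degree at least four. If its degree is at most five, then it equals four.*

*Proof* The map $\varphi$ is smooth on an open subset of $\mathbb R^N$, and its image contains $X$, which has interior points. Thus $N\ge d$.

A coercive polynomial has even degree. If $R$ had degree at most three, it would be a strictly convex quadratic, and $K$ would be a single point. This contradicts $\varphi(K)\supseteq X$. Finally, if all $P_q$ have degree at most five, then those with $q\in\mathcal N$ have degree at most four. By affinity, so do all the others. □

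### 4.2 Quartic objectives over a simplex

We need one fact from linear algebra.

**Lemma 4.2** *Let $d\ge2$, and let $J$ be a real $d\times d$ matrix of rank at least $d-1$. On the space of quartic forms in $e\in\mathbb R^d$, the linear map $D_Jf(e)=(Je)^\top\nabla f(e)$ has rank at least $(d-1)^4/48$.*

*Proof* Put $d'=d-1$. Choose a hyperplane $H$ on which $J$ is injective. Let $\Pi$ be the projection onto $H$ along a line contained in neither $H$ nor $JH$. Then $J'=\Pi J|_H$ is invertible. For a quartic form $f$ on $H$, applying $D_J$ to $e\mapsto f(\Pi e)$ and restricting to $H$ gives $D_{J'}f$. So $\operatorname{rank}D_J\ge\operatorname{rank}D_{J'}$.

Let $\lambda_1,\dots,\lambda_{d'}\neq0$ be the eigenvalues of $J'$. Triangularizing $J'$ over $\mathbb C$ shows that the eigenvalues of $D_{J'}$ are the sums $\lambda_i+\lambda_j+\lambda_k+\lambda_l$ with $i\le j\le k\le l$. Choose an $\mathbb R$-linear function $\chi:\mathbb C\to\mathbb R$ which vanishes at no $\lambda_i$. Let $r_+,r_0,r_-$ count the ordered pairs $(i,j)$ for which $\chi(\lambda_i+\lambda_j)$ is positive, zero or negative.

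A pair counted by $r_0$ has $\chi$-values of opposite signs, so $r_0\le d'^2/2$. The number of ordered quadruples with sum zero is therefore at most

$$r_0^2+2r_+r_-\le r_0^2+\tfrac12(d'^2-r_0)^2\le\tfrac12d'^4 .$$

A quadruple has at most $24$ orderings. Hence $D_{J'}$ has at least $d'^4/48$ non-zero eigenvalues, counted with multiplicity. □

We also use two classical results.

**(A)** Łojasiewicz's gradient inequality [12]: if $F$ is a real polynomial and $F(\bar u)=0$, there are $C>0$ and $\vartheta\in(0,1)$ with $|F|^\vartheta\le C\|\nabla F\|$ near $\bar u$.

**(B)** Let $f_1,\dots,f_d$ be algebraically independent rational functions on an irreducible real algebraic set $Z$. Then $Z$ has a non-empty Zariski open subset which is an analytic manifold and on which $(f_1,\dots,f_d)$ is a submersion. This is the Jacobian criterion applied on the non-singular locus; for that locus see [2, Sect. 3.3].

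**Theorem 4.1** *Let $X=\{t\in\mathbb R^d:t\ge0,\ \sum_it_i\le1\}$, and let $\mathcal Q$ consist of all polynomials of degree at most four. Every affine reformulation of $(X,\mathcal Q)$ of degree four has $N\ge(d-1)^2/25$.*

*Proof* We may assume $d\ge2$. By (4.13), a directional derivative of $L_q$ acts on $q$ as a first-order differential operator. Steps 1 and 2 use a vertex of $X$ to show that the coefficients of one such operator vary in all $d$ directions. Steps 3 and 4 show that cubic polynomials in few variables cannot reproduce this.

*Step 1: approaching a vertex.* For large $\nu\in\mathbb N$, define $t^{(\nu)}\in X$ by $t_i^{(\nu)}=\exp(-\nu^i)$. Let $u^{(\nu)}\in K$ be the corresponding point from Lemma 4.1. After passing to a subsequence, $u^{(\nu)}\to\bar u\in K$.

Fix $i\ge1$. By (4.12), the ratio $\ell_i(u^{(\nu)})/t_i^{(\nu)}$ tends to $\ell_0(\bar u)>0$. In particular $\ell_i(\bar u)=0$, and (A) gives

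$$\|\nabla\ell_i(u^{(\nu)})\|\big/t_i^{(\nu)}\to\infty .$$

For a fixed small $\theta>0$, the polynomial $F=R+\theta\ell_i$ is non-negative on $\mathbb R^N$. Hence $\|\nabla F\|^2\le2CF$ on $K$ for some large $C$, as one sees by expanding $F(u-\nabla F(u)/C)\ge0$. Both $R$ and $\nabla R$ vanish on $K$, so

$$\|\nabla\ell_i(u^{(\nu)})\|=O\Big(\sqrt{t_i^{(\nu)}}\Big).$$

Pass to a further subsequence along which the $d$ normalized gradients $\nabla\ell_i/\|\nabla\ell_i\|$ converge. Choose $a\in\mathbb R^N$ orthogonal to none of the limits. Define

$$\xi_0=a^\top\nabla\ell_0,\qquad\xi_i=a^\top\nabla\ell_i-\tfrac34\varphi_i\xi_0\quad(1\le i\le d),\qquad\xi=(\xi_1,\dots,\xi_d).$$

At $u^{(\nu)}$, the term $\varphi_i\xi_0$ is $O(t_i^{(\nu)})$. So for some $C'$ and all large $\nu$ in the subsequence,

$$e^{-\nu^i}\le|\xi_i(u^{(\nu)})|\le C'e^{-\nu^i/2},\qquad i=1,\dots,d.\tag{4.14}$$

Take two distinct monomials in $\xi(u^{(\nu)})$, and let $i$ be the largest index at which their exponents differ. Divide the one with the larger $i$th exponent by the other. By (4.14), the quotient has modulus at most $\exp(-\nu^i/2+O(\nu^{i-1}))$, which tends to zero. Thus in every non-zero polynomial one term eventually dominates all the others. Consequently, a non-zero polynomial vanishes at $\xi(u^{(\nu)})$ for only finitely many $\nu$. The same argument applies to $\varphi(u^{(\nu)})=t^{(\nu)}$.

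*Step 2: a regular point of the lift.* Substitute $t=\varphi(u)$ in (4.13), for $q$ in a basis of $\mathcal Q$, and clear the powers of $\ell_0$ from the denominators. The resulting equations define a real algebraic set which contains all $u^{(\nu)}$. One of its finitely many irreducible components, say $Z$, contains $u^{(\nu)}$ for infinitely many $\nu$.

By Step 1, $\varphi_1,\dots,\varphi_d$ are algebraically independent on $Z$, and so are $\xi_1,\dots,\xi_d$. By (B) and irreducibility, there is a point $u^0\in Z$ with $\ell_0(u^0)\ne0$ near which $Z$ is an analytic manifold and both $\varphi$ and $\xi$ are submersions.

Choose a $d$-dimensional analytic submanifold of $Z$ through $u^0$ whose tangent space is complementary to the kernel of each of the two differentials. Invert $\varphi$ on it. This gives an analytic map $\psi$ into $Z$, defined near $t^0=\varphi(u^0)$, such that $\varphi(\psi(t))=t$ and the Jacobian of $t\mapsto\xi(\psi(t))$ is invertible at $t^0$.

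Taking the inner product of (4.13) with $a$, we obtain for all $t$ near $t^0$ and all $q\in\mathcal Q$

$$a^\top\nabla L_q(\psi(t))=\xi(\psi(t))^\top\nabla q(t)+\xi_0(\psi(t))\Big(q(t)-\tfrac14t^\top\nabla q(t)\Big).\tag{4.15}$$

*Step 3: many Taylor polynomials.* Let $V$ be the space of fourth-order Taylor polynomials at $t^0$ of the functions $F(\psi(t))$, where $F$ ranges over the polynomials of degree at most three on $\mathbb R^N$. Each $a^\top\nabla L_q$ is such a polynomial $F$.

Take $q(t)=f(e)$, where $e=t-t^0$ and $f$ is a quartic form. By Euler's identity, the right-hand side of (4.15) equals

$$\Big(\xi(\psi(t))-\tfrac14\xi_0(\psi(t))\,t^0\Big)^\top\nabla f(e).$$

Let $J$ be the Jacobian at $t^0$ of the vector in parentheses. It differs from an invertible matrix by a matrix of rank at most one, so $\operatorname{rank}J\ge d-1$. The Taylor term of degree four of the displayed function is $D_Jf(e)$. With $d'=d-1$, Lemma 4.2 gives

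$$\dim V\ge d'^4/48.\tag{4.16}$$

*Step 4: counting.* After an affine change of coordinates in $\mathbb R^N$, we have $\psi(t^0)=0$, and the last $N-d$ components of $\psi$ are $O(\|e\|^2)$. Consider a monomial with $i$ factors among the first $d$ coordinates and $j$ factors among the others, where $i+j\le3$. It contributes to $V$ only if $i+2j\le4$. Counting the cases $j=0,1,2$ gives

$$\dim V\le\binom{d+3}3+(N-d)\binom{d+2}2+\binom{N-d+1}2\le\Big(N+1-\frac{2d}3\Big)\frac{(d+1)(d+2)}2+\frac{N^2}2 .$$

Suppose $N<d'^2/25$. Since $N\ge d$ by Corollary 4.1, we have $d'>25$. Then $N+1-2d/3\le(d'^2-6d')/25$ and $(d+1)(d+2)\le d'^2+6d'$. It follows that

$$\dim V<\Big(\frac1{50}+\frac1{1250}\Big)d'^4<\frac{d'^4}{48},$$

which contradicts (4.16). □

## 5 Degree versus dimension for the StBQP

Eliminate $x_n$ and $y_m$ using the simplex equations. Then $\Delta_n\times\Delta_m$ becomes a compact subset of $\mathbb R^{n+m-2}$ with interior points. The bi-quadratic forms correspond, linearly and bijectively, to the polynomials of degree at most two in each of the two groups of variables. So Definition 4.1 applies to the StBQP.

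By Lemma 3.1 and Theorem 3.1, for any fixed $\varepsilon>0$ both $P_6$ and $P_4$ with (F1) are affine reformulations. By the results of [4], so is (1.2) for small fixed $\varepsilon$, if one subtracts $1$ from every entry of $\mathcal A$ and adds $1$ to the resulting polynomial.

**Theorem 5.1** *Let $2\le n\le m$. The StBQP has no affine reformulation of degree at most three. For $D\ge4$, let $N_D$ be the least number of variables of an affine reformulation of degree at most $D$. Then*

$$\max\Big\{\frac{(n-2)^2}{25},\ n+m-2\Big\}\le N_4=N_5\le nm+2n+2m+1$$

*and*

$$n+m-2\le N_D\le2n+2m+1\qquad\text{for all }D\ge6 .$$

*The upper bounds are realized by polynomials with all the exactness properties of Theorems 3.1 and 3.2.*

*Proof* In view of Sect. 3 and Corollary 4.1, only $N_4\ge(n-2)^2/25$ remains to be shown. We reduce the problem of Theorem 4.1, with $d=n-1$, to the StBQP.

For a polynomial $q$ of degree at most four on $\mathbb R^{n-1}$, let $T$ be the symmetric four-linear form on $\mathbb R^n$ with $T(x,x,x,x)=q(x_1,\dots,x_{n-1})$ on $\Delta_n$. It depends linearly on $q$. The linear map

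$$y\mapsto\tilde y=(y_1,\dots,y_{n-1},\,y_n+\dots+y_m)$$

sends $\Delta_m$ onto $\Delta_n$. Define the bi-quadratic form

$$p_q(x,y)=T(x,x,\tilde y,\tilde y)+\Big\|\Big(\sum_jy_j\Big)x-\Big(\sum_ix_i\Big)\tilde y\Big\|^2 ,$$

which depends affinely on $q$.

For $(x,y)\in\Delta_n\times\Delta_m$, put $\bar x=(x+\tilde y)/2\in\Delta_n$ and $e=(x-\tilde y)/2$. Then

$$p_q(x,y)=T(\bar x,\bar x,\bar x,\bar x)-2T(\bar x,\bar x,e,e)+T(e,e,e,e)+4\|e\|^2 .$$

Note that $\|\bar x\|,\|e\|\le1$. So if $\|T\|_F\le1$, then $p_q(x,y)\ge T(\bar x,\bar x,\bar x,\bar x)$, with equality when $\tilde y=x$. Hence $\min_{\Delta_n\times\Delta_m}p_q=\min_Xq$ for all small $q$.

Now let $p\mapsto P_p$ be an affine reformulation of the StBQP of degree four in $N$ variables. For a fixed small $\eta>0$, the family $q\mapsto P_{\eta p_q}$ is an affine reformulation of the problem in Theorem 4.1. It has degree four by Corollary 4.1. Therefore $N\ge(n-2)^2/25$. □

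**Remark 5.1** Theorem 5.1 determines $N_D$ up to a constant factor for all $n,m$ when $D\ge6$, and for $m=O(n)$ when $D\in\{4,5\}$. If $m$ is much larger than $n$, the bounds on $N_4$ have orders $n^2+m$ and $nm$, and we do not close this gap.

**Remark 5.2** With (F2), Theorems 3.1 and 3.2 give an exact quartic penalty function in $n^2+3n+2m+1$ variables. This number is linear in $m$ whenever $n=O(\sqrt m)$. That polynomial does not depend affinely on $\mathcal A$, so Theorem 5.1 does not cover it. We do not know whether non-affine dependence on the data allows $o(n^2)$ variables in degree four when $m=n$.
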